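# Smoothness and adaptation determine how many windows umbrella sampling needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Umbrella sampling makes the cost of a free energy calculation polynomial in the inverse temperature $\beta$, provided that enough windows are used. Here, we determine how many are enough when the bias functions may be arbitrary. We consider the worst case over periodic potentials of mean force in $d$ variables with $s$ bounded derivatives. We assume independent samples in each window and ask for the whole surface to within $k_BT$. Suppose that $L$ windows are chosen in $R$ rounds, where $4^d\le L\le\beta^d$ and $2\le R\le L$. We prove that the best possible protocol needs $\exp[\Theta(\beta/(RL^{1/d})^s)]$ samples, up to powers of $\beta$. The standard estimators with fixed windows gain less from smoothness. The best worst-case asymptotic variance is $\exp[\Theta(\beta/L^{\min(s,2)/d})]$ for the multistate Bennett acceptance ratio (MBAR). For the eigenvector method for umbrella sampling (EMUS), it is $\exp[\Theta(\beta/L^{1/d})]$ for every $s$. For one variable, curvature at most one, and fixed $L\ge4$, we find the exact exponents as $\beta\to\infty$: $\beta(L-1)/(4L^2)$ for EMUS and $\beta/(2L^2)$ for MBAR. The latter is also the exponent of the least sample size over all estimators with fixed windows, and evenly spaced harmonic windows attain it.

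## I. Introduction

A potential of mean force (PMF) often spans many multiples of $k_BT$, so an unbiased simulation visits only a small part of it. Umbrella sampling [1] recovers the rest by combining several biased simulations, called windows. Each window must be prepared and equilibrated, and one would like to use few of them. With too few, however, the sampling problem returns within each window.

Thiede, Van Koten, Weare, and Dinner [2] examined this balance when they introduced EMUS. For a one-dimensional PMF of bounded slope, they argued that a number of windows proportional to $\beta=1/k_BT$ gives a cost polynomial in $\beta$. They observed that EMUS and MBAR [5] had comparable errors in their tests, and they closed by asking how best to adjust the bias functions during a simulation. Dinner *et al.* [3] proved a polynomial variance bound for $d$ periodic variables, using of order $\beta^d$ windows. Lee, Santana-Gijzen, and Weare [4] recently obtained non-asymptotic guarantees for a sparse form of EMUS with Gaussian windows. The error of MBAR for given windows is analyzed in Refs. [6–8]. Practical rules tie the spring constant to the curvature of the PMF and make the window spacing proportional to $\beta^{-1/2}$ [9]. None of these results excludes a better choice of bias functions.

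Lower bounds are known in related models. Štefankovič, Vempala, and Vigoda [10] separated adaptive from nonadaptive cooling schedules, and Guo *et al.* [11] obtained sharp sample bounds for annealing. In those works, the simulator chooses only a temperature. Holzmüller and Bach [12] treated algorithms that evaluate a smooth potential at chosen points. Conditional sampling [13] permits arbitrary indicator biases, but it counts samples, whereas a window can supply a great many samples from a single bias.

In the present paper, we prove lower bounds that hold for all bias functions, and we construct windows that match them. Our setting is a periodic PMF with $s$ bounded derivatives, sampled independently in each window. The table gives the order of the number of windows at which the worst-case cost becomes polynomial in $\beta$. We write $\lambda=\beta/\ln\beta$.

| Method | Measure of cost | Windows needed |
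|---|---|---|
| EMUS, fixed windows | asymptotic variance | $\lambda^{d}$ |
| MBAR, fixed windows | asymptotic variance | $\lambda^{d/\min(s,2)}$ |
| Any estimator, fixed windows, $s\le2$ | sample size | $\lambda^{d/s}$ |
| Any estimator, two rounds | sample size | $\lambda^{d/s}$ |
| Any estimator, one window per round | sample size | $\lambda^{d/(s(d+1))}$ |

The window count of Refs. [2, 3] therefore cannot be improved for EMUS by more than logarithmic factors. For PMFs known only to have bounded slope, the same is true of every estimator with fixed windows. Once the curvature is bounded, MBAR needs only the square root of that number.

We fix the model in Section II. We then treat EMUS in Section III, general estimators with fixed windows in Section IV, and adaptive protocols in Section V. Section VI discusses the scope of the results.

## II. Background on Umbrella Sampling at Low Temperature

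### A. Protocols and Their Cost

The collective variables take values in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ and $|\cdot|_\infty$ for the minimum-image Euclidean and maximum distances, and $\operatorname{osc}f=\sup f-\inf f$. A PMF $W$ defines the distribution $\pi\propto e^{-\beta W}$. A bias function is any measurable $\psi\ge0$ with $0<\int\psi<\infty$. Window $i$ has distribution
$$
\pi_i=\psi_i\pi/Z_i,\qquad Z_i=\pi(\psi_i).
$$

**Assumption II.1.** *For an integer $s\ge1$, the PMF lies in the class $\mathcal W_s$ of periodic functions that have Lipschitz derivatives of order $s-1$ and satisfy $|\partial_e^sW|\le1$ almost everywhere for each unit vector $e$.*

This class is convex and invariant under translation and change of sign. Periodicity bounds the derivatives of orders $1,\dots,s-1$ as well. In particular, each first partial derivative is at most one in absolute value.

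**Assumption II.2.** *Given the bias functions, all samples are independent draws from their windows. The number of windows is at most $L$, where $4^d\le L\le\beta^d$.*

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $s$. The statement $\ln X=\Theta(\mathcal E)+O(\ln\beta)$ means
$$
\beta^{-C}e^{c\mathcal E}\le X\le\beta^Ce^{C\mathcal E}.
$$

A *protocol* runs for at most $R$ rounds, with $1\le R\le L$. In each round, it names some bias functions, which are determined measurably by the earlier samples. It receives $N\ge1$ samples from each of these windows. After using at most $L$ windows in total, it returns an estimate $\hat W$. We call the estimate *accurate* if
$$
\operatorname{osc}(\hat W-W)\le1/\beta .
$$
Let $N^*(\beta,L,R)$ be the least $N$ for which some protocol is accurate with probability at least $3/4$ for every $W\in\mathcal W_s$. The case $R=1$ is that of fixed windows. Samples may be discarded, so lower bounds on $N^*$ also apply to the largest sample size in an unequal allocation.

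We set $m=\lceil64d\beta\rceil$ and use a grid of spacing $1/m$. A *bin* is a cube of side $1/m$ centered at a grid point. The function $y=\beta W$ varies by at most $1/64$ on a bin.

### B. The Asymptotic Variances of EMUS and MBAR

Put $S=\sum_i\psi_i$ and $\phi_i=\psi_i/S$. Fixed windows are *admissible* if $\int S^{-1}<\infty$ and the stochastic matrix $F_{ij}=\pi_i(\phi_j)$ is irreducible. Let $\hat\pi_i$ be the empirical distribution in window $i$, and let $\kappa_i>0$ be that window's share of the samples. Both methods estimate $\pi$, up to a factor, by a measure $\hat\mu$ with $\hat Z_j=\hat\mu(\psi_j)$:
$$
\text{EMUS:}\quad S\hat\mu=\sum_i\hat Z_i\hat\pi_i,
\qquad
\text{MBAR:}\quad\Big(\sum_k\frac{\kappa_k\psi_k}{\hat Z_k}\Big)\hat\mu=\sum_i\kappa_i\hat\pi_i. \tag{1}
$$

For admissible windows and bins $b\ne b'$, both estimates of $\ln[\pi(b)/\pi(b')]$ obey a central limit theorem in the total number of samples. The variance $\sigma^2$ is obtained by linearizing (1) [2, 3, 6]. We define
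$$
v_{\rm EMUS}=\inf_{\psi}\ \sup_{W\in\mathcal W_s,\ b\ne b'}\ \inf_\kappa\ \sigma^2,
$$
where the first infimum runs over admissible families of at most $L$ windows. We define $v_{\rm MBAR}$ in the same way. The allocation may depend on the PMF and the bins, so our lower bounds allow for optimal use of the window importances of Ref. [2]. Our upper bounds use equal allocation.

Let $g$ be bounded with $\pi(g)=0$. The equations
$$
h=\frac gS+\sum_j\alpha_j\phi_j,\qquad \alpha_i=\pi_i(h) \tag{2}
$$
amount to $(I-F)\alpha=(\pi_i(g/S))_i$. Since $\sum_iZ_i\pi_i(g/S)=0$, they determine $h$ up to an additive constant.

**Lemma II.3.** *Let $g=g_{bb'}=\mathbf 1_b/\pi(b)-\mathbf 1_{b'}/\pi(b')$. For EMUS,*
$$
\sigma^2=\sum_i\frac{Z_i^2}{\kappa_i}\operatorname{var}_i(h). \tag{3}
$$
*The same formula holds for MBAR after the bias functions are rescaled so that $Z_i=\kappa_i$. For every $f\in L^2(S\pi)$,*
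$$
\sum_iZ_i\operatorname{cov}_i(h,f)=\pi(gf). \tag{4}
$$

*Proof.* MBAR is unaffected by rescaling. With the stated scaling, both equations in (1) linearize to
$$
S\,\delta\mu=\sum_i(\delta Z_i\,\pi_i+Z_i\,\delta\pi_i),\qquad \delta Z_j=\delta\mu(\psi_j).
$$
Integrate $h$ against the first equation and use (2). The terms $\sum_i\alpha_i\delta Z_i$ cancel, leaving $\delta\mu(g)=\sum_iZ_i\,\delta\pi_i(h)$. The left side is the first-order error of the log ratio, which gives (3). The left side of (4) equals $\pi\big(f\,(Sh-\sum_i\alpha_i\psi_i)\big)=\pi(fg)$. ∎

### C. Two Elementary Tools

Call $\psi$ *regular* if, on each bin, either $\psi$ vanishes or $\ln\psi$ is $C\beta$-Lipschitz. The *energy* of a grid point in this window is $y-\ln\psi$. Its *excess* is its energy minus the least energy of any grid point. We prove the following histogram estimate in Appendix A.

**Lemma II.4.** *Let $a\ge0$ and $\varepsilon=m^{-s-1}$. There is an $N\le\beta^Ce^a$ for which $N$ samples from a regular window provide the following, with probability at least $1-1/(4L)$:*

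1. *a set of grid points, called* seen, *that includes every point of excess at most $a$;*
2. *estimates of $y$ at the seen points that are correct to within $\varepsilon/2$, up to a common additive constant.*

*If these conclusions hold in all windows, and each pair of adjacent grid points is seen in a common window, then the data yield an accurate estimate of $W$.*

The lower bounds for fixed windows use a geometric fact.

**Lemma II.5.** *Let $0<\ell\le1/4$. A closed subset of $\mathbb T^d$ with volume at least $\ell^d$ contains points with $|x-x'|_\infty\ge\ell$.*

*Proof.* A subset of the circle with diameter $\delta<1/3$ lies in an arc of length $\delta$. If the conclusion failed, every coordinate projection would lie in an arc shorter than $\ell$. The volume would then be less than $\ell^d$. ∎

## III. The Limits of the Eigenvector Method

In this section, we show that no choice of fixed bias functions allows EMUS to improve the order of its exponent by exploiting smoothness.

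**Theorem III.1.** *Under Assumptions II.1 and II.2, for every $s\ge1$,*
$$
\ln v_{\rm EMUS}=\Theta(\beta L^{-1/d})+O(\ln\beta).
$$
*For $d=1$ and fixed $L\ge4$,*
$$
\lim_{\beta\to\infty}\frac{\ln v_{\rm EMUS}}\beta=
\begin{cases}1/L,&s=1,\\ (L-1)/(4L^2),&s=2.\end{cases}
$$

The two limits equal $\omega_s(1/L)$, where $\omega_s(\ell)$ is the largest difference that a member of $\mathcal W_s$ can have between points at distance $\ell\le1/2$ on the circle:
$$
\omega_1(\ell)=\ell,\qquad\omega_2(\ell)=\ell(1-\ell)/4. \tag{5}
$$
To check the second formula, let $H$ be the periodic antiderivative of $\mathbf 1_{[0,\ell]}-\ell$ with mean zero. Then
$$
W(\ell)-W(0)=-\int W''H\le\int|H|=\ell(1-\ell)/4.
$$
Equality holds for $W''=-\operatorname{sign}H$, which has mean zero.

### A. A Lower Bound for Arbitrary Bias Functions

The region where a given bias function dominates $S$ does not depend on the PMF. We show that a small variance forces $S\pi$ to be roughly constant on each such region. This cannot hold for both $W$ and $-W$ unless $W$ changes little there.

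**Lemma III.2.** *Fix admissible windows, and let $v=\sup_{W,b,b'}\inf_\kappa\sigma^2$ for EMUS. Let $\mathcal F\subset\mathcal W_s$ be finite and closed under change of sign, with $|\mathcal F|L<m^d$. There are grid points $x,x'$ such that*
$$
|x-x'|_\infty\ge\Big(\frac1L-\frac{|\mathcal F|}{m^d}\Big)^{1/d}-\frac1m,
\qquad
v\ge cL^{-5}\max_{W\in\mathcal F}e^{\beta(W(x)-W(x'))}.
$$

*Proof.* We may assume that $v$ is finite. For fixed $W$, the expression $\|g\|^2=\sum_iZ_i^2\operatorname{var}_i(h)$ defines a seminorm, and (3) gives $\|g_{bb'}\|^2\le v$. Put
$$
I_b(W)=\frac1{\pi(b)^2}\sum_iZ_i\,\pi\!\left(\mathbf 1_b\psi_i/S^2\right).
$$
Call $b$ *exceptional* for $W$ if $I_b(W)>Lv$.

First, we show that at most $L$ bins are exceptional. Given $L+1$ of them, there is a nonzero combination $g=\sum_bt_b\mathbf 1_b/\pi(b)$ supported on them with $\pi(g\phi_i)=0$ for every $i$. Summing these constraints gives $\sum_bt_b=0$. Normalize so that $\sum_b|t_b|=2$. Then
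$$
g=\sum_{b,b'}t_b^+t_{b'}^-\,g_{bb'}
$$
is a convex combination, so $\|g\|^2\le v$. The constraints also make $\alpha=0$, $h=g/S$ a solution of (2). Hence
$$
\|g\|^2=\sum_bt_b^2I_b(W)>\frac{4Lv}{L+1}\ge v,
$$
a contradiction.

Second, label each bin $b$ by a window $i$ for which
$$
A_b=\{z\in b:\psi_i(z)\ge S(z)/L\}
$$
has volume at least $m^{-d}/L$. Such a label exists by the pigeonhole principle, and it does not depend on $W$. Discard every bin that is exceptional for some member of $\mathcal F$. For some label $i$, the remaining bins with that label have total volume at least $1/L-|\mathcal F|/m^d$. Lemma II.5 supplies two of them, $b$ and $b'$, whose centers $x,x'$ are separated as claimed.

Finally, let $W\in\mathcal F$. We have $Z_i\ge\pi(\mathbf 1_{A_{b'}}S)/L$, and $\psi_i/S^2\ge1/(LS)$ on $A_b$. The density of $\pi$ varies by a bounded factor on each bin, so
$$
I_b(W)\ge cL^{-2}m^{2d}e^{\beta(W(x)-W(x'))}\int_{A_{b'}}S\int_{A_b}S^{-1}.
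$$
Exchanging the bins and changing the sign of $W$ gives
$$
I_{b'}(-W)\ge cL^{-2}m^{2d}e^{\beta(W(x)-W(x'))}\int_{A_b}S\int_{A_{b'}}S^{-1}.
$$
Multiply these inequalities and apply the Cauchy–Schwarz bound $\int_AS\int_AS^{-1}\ge\operatorname{vol}(A)^2$ to both sets. Neither bin was discarded, so
$$
(Lv)^2\ge cL^{-8}e^{2\beta(W(x)-W(x'))}.\qquad∎
$$

To obtain the general lower bound in Theorem III.1, let $\mathcal F$ consist of the $4d$ functions $\pm c\cos2\pi x_k$ and $\pm c\sin2\pi x_k$. Our choice of $m$ gives $|x-x'|_\infty\ge L^{-1/d}/4$. One of these functions therefore has $W(x)-W(x')\ge cL^{-1/d}$.

For the exact limits, let $\mathcal F$ be a finite symmetric $\eta$-net of $\{W\in\mathcal W_s:W(0)=0\}$ in the uniform norm. As $\beta\to\infty$, the separation is at least $1/L-o(1)$. The functions in (5) are increasing, so
$$
\liminf_{\beta\to\infty}\beta^{-1}\ln v_{\rm EMUS}\ge\omega_s(1/L)-2\eta .
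$$
We then let $\eta\to0$.

### B. Windows That Attain the Bound

Divide the torus into $K^d$ equal cubes, where $K=\lfloor L^{1/d}\rfloor$. Let $\psi_i$ indicate the union of the bins whose centers are within maximum distance $1/m$ of cube $i$. We call these *box windows*. Adjacent grid points share a box, so the family is admissible, and $1\le S\le L$. Let $\Omega$ be the largest oscillation of a member of $\mathcal W_s$ on a box. Then
$$
\Omega\le CL^{-1/d},\qquad\text{and}\qquad\Omega\le\omega_s(1/L)+3/m\quad\text{if }d=1,\ s\le2. \tag{6}
$$

Set $c_{ij}=\pi(\psi_i\psi_j/S)$. For $g=g_{bb'}$, equation (2) reads
$$
\sum_jc_{ij}(\alpha_i-\alpha_j)=\pi(g\phi_i).
$$
This is Kirchhoff's law, and we use the standard bound on the current through an edge [16]. Sum over an upper level set of $\alpha$. The internal terms cancel, the remaining terms are nonnegative, and the right side is at most one. Thus $c_{ij}|\alpha_i-\alpha_j|\le1$ for all $i,j$.

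Every bin in box $i$ has probability at least $m^{-d}e^{-\beta\Omega}Z_i$. Each nonzero $c_{ij}$ is therefore at least $L^{-1}m^{-d}e^{-\beta\Omega}Z_i$. Since $h-\alpha_i=g/S+\sum_j\phi_j(\alpha_j-\alpha_i)$, Jensen's inequality gives
$$
Z_i^2\operatorname{var}_i(h)
\le2Z_i\pi(\psi_ig^2)+2Z_i\sum_jc_{ij}(\alpha_j-\alpha_i)^2
\le(4+2L^2)m^de^{\beta\Omega}.
$$
With equal allocation, $\sigma^2\le\beta^Ce^{\beta\Omega}$. Together with (6), this completes the proof of Theorem III.1. ∎

### C. An Obstruction at Finite Sample Size

A large asymptotic variance can be caused by events too rare to affect a typical run. The next result shows that EMUS also fails in every run that is too short.

**Proposition III.3.** *Suppose that $S$ is bounded above and away from zero. Form $\hat\mu=\sum_i\hat Z_i\hat\pi_i/S$ from any nonnegative weights and any samples, with at most $N$ samples per window. If the histogram $\hat W=-\beta^{-1}\ln\hat\mu(b)$ is accurate, then*
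$$
\ln N\ge\frac{\beta\operatorname{osc}W}{L}-\ln\frac{L\sup S}{\inf S}-1 .
$$

*Proof.* Accuracy requires $\hat\mu(b)>0$ for every bin. Among the windows that visit $b$, let $i$ have the largest weight. Then
$$
\frac{\hat Z_i}{N\sup S}\le\hat\mu(b)\le\frac{L\hat Z_i}{\inf S}.
$$
The values of $\beta\hat W$ thus lie in at most $L$ intervals of length $\ln(LN\sup S/\inf S)$. After a common translation and an increase of one in each length, these intervals must cover the range of $\beta W$. That range is an interval of length $\beta\operatorname{osc}W$. ∎

Because the weights are arbitrary, this obstruction persists if the overlap matrix is made sparse as in Ref. [4].

## IV. Optimal Fixed Windows

We now allow other estimators while keeping the windows fixed.

**Theorem IV.1.** *Under Assumptions II.1 and II.2, both $\ln v_{\rm MBAR}$ and $\ln N^*(\beta,L,1)$ are*
$$
\Theta\big(\beta L^{-\min(s,2)/d}\big)+O(\ln\beta).
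$$
*For $s\ge3$, the lower bound on $N^*$ is asserted only when $L\le c\beta^{d/s}$. For $d=1$ and fixed $L\ge4$,*
$$
\lim_{\beta\to\infty}\frac{\ln N^*(\beta,L,1)}\beta
=\lim_{\beta\to\infty}\frac{\ln v_{\rm MBAR}}\beta
=\begin{cases}1/L,&s=1,\\1/(2L^2),&s=2.\end{cases}
$$
*For $s=2$, evenly spaced harmonic windows with spring constant $2$ attain both limits.*

By rescaling, if $|W''|\le M$ and the window spacing is $\Delta$, the optimal exponent is $M\Delta^2/(2k_BT)$. It is attained with spring constant $2M$.

### A. Harmonic Windows

A family of regular windows *covers at level $a$* if, for every $W\in\mathcal W_s$, each pair of adjacent grid points has excess at most $a$ in some common window.

**Lemma IV.2.** *If an admissible family covers at level $a$, then $N^*(\beta,L,1)$ and $v_{\rm MBAR}$ are at most $\beta^Ce^a$.*

*Proof.* The first bound follows from Lemma II.4. For the second, use equal allocation and rescale so that $Z_i=\kappa_i\ge1/L$. Equations (3) and (4) give
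$$
\sigma^2=\sum_i\kappa_i\operatorname{var}_i(h)=\pi(h\mid b)-\pi(h\mid b').
$$
Suppose that the center of a bin $b''$ has excess at most $a$ in window $i$. Regularity gives $\pi_i(b'')\ge cm^{-d}e^{-a}$, and it makes $\pi(\cdot\mid b'')$ comparable to $\pi_i(\cdot\mid b'')$. Hence
$$
|\pi(h\mid b'')-\alpha_i|\le C\sqrt{\operatorname{var}_i(h)/\pi_i(b'')}\le C\sqrt{Lm^de^a}\,\sigma .
$$
The conditional means on adjacent bins differ by at most twice this amount. Summing along a path of at most $dm$ steps from $b$ to $b'$ gives $\sigma^2\le\beta^Ce^{a/2}\sigma$. ∎

For $s=1$, the box windows cover at level $\beta\Omega$, and (6) gives the required upper bounds.

For $s\ge2$, let $M=M(d,s)$ bound the operator norm of the Hessian on $\mathcal W_s$, with $M=1$ when $s=2$. For $q$ on the grid of spacing $1/K$, take
$$
\psi_q(x)=e^{-\beta M|x-q|^2}.
$$
Given $x$, lift the problem to $\mathbb R^d$ and choose $q$ nearest to $x+\nabla W(x)/(2M)$. The function $H(z)=W(z)+M|z-q|^2$ on $\mathbb R^d$ is $M$-strongly convex, and $|\nabla H(x)|\le M\sqrt d/K$. Therefore
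$$
H(x)-\min H\le\frac{|\nabla H(x)|^2}{2M}\le\frac{Md}{2K^2}.
$$
The biased potential on the torus is the minimum of $H$ over lifts, so it obeys the same bound. Moving to an adjacent grid point changes the energy by at most $C$. These windows thus cover at level $\beta Md/(2K^2)+C$, which proves the remaining upper bounds.

### B. A Barrier That Every Window Misses

Write $\ell=L^{-1/d}$. For $0<\rho<\ell/2$, let $U_x=\{z:|z-x|_\infty\le\rho\}$.

**Lemma IV.3.** *Let $V$ be continuous and periodic, and put*
$$
\Gamma=\min_{|z|_\infty\le\rho}V(z)-\max_{|z|_\infty\ge\ell-\rho}V(z).
$$
*For any family of at most $L$ bias functions, there is an $x$ such that the PMF $V(\cdot-x)$ gives $\pi_i(U_x)\le e^{-\beta\Gamma}$ in every window.*

*Proof.* Let $f_i(x)$ denote $\pi_i(U_x)$ under $V(\cdot-x)$. It is continuous by dominated convergence. Put $\gamma=\min_x\max_if_i(x)$, which we may assume positive. The closed sets $\{f_i\ge\gamma\}$ cover the torus. By Lemma II.5, one of them contains points with $|x-x'|_\infty\ge\ell$.

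Let $p$ and $p'$ be the integrals of the corresponding $\psi_i$ over $U_x$ and $U_{x'}$. Both are positive. Restricting each normalization integral to the other cube gives
$$
\gamma\le e^{-\beta\Gamma}p/p',\qquad\gamma\le e^{-\beta\Gamma}p'/p .
$$
Multiplying proves the lemma. ∎

We use three profiles $V_0\in\mathcal W_s$, with the following values $\Gamma_0$ of $\Gamma$.

- For $s=1$, take $V_0=-|z|_\infty$. Then $\Gamma_0=\ell-2\rho$.
- For $s\ge2$, take $V_0=c\sum_k\cos2\pi z_k$. Then $\Gamma_0\ge c\ell^2$ whenever $\rho\le\ell/(4d)$.
- For $d=1$ and $s=2$, take $V_0=-z^2/2$ on $|z|\le1/4$ and $V_0=(1/2-|z|)^2/2-1/16$ elsewhere. Then $\Gamma_0=[(\ell-\rho)^2-\rho^2]/2$.

For MBAR, apply the lemma with $V=V_0$ and $\rho=1/m$. The cube $U_x$ contains a bin $b$. Taking $g=g_{bb'}$ and $f=\mathbf 1_b$ in (4), we find for every allocation that
$$
1\le\sigma^2\sum_i\kappa_i\pi_i(b)\le\sigma^2e^{-\beta\Gamma_0}.
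$$
The three profiles give all the stated lower bounds on $v_{\rm MBAR}$.

For $N^*$, we use Le Cam's two-point argument [17]. Fix $0<\eta<1$, and apply the lemma with $V=(1-\eta)V_0$ to obtain $W=V(\cdot-x)$. Let $\chi\ge0$ be a fixed smooth function supported in $(-1,1)^d$, with $\chi(0)>0$ and $|\partial_e^s\chi|\le1$. Set
$$
W'(z)=W(z)+\eta\rho^s\chi\big((z-x)/\rho\big),\qquad\text{where }\rho\text{ is chosen so that }\eta\rho^s\chi(0)=3/\beta .
$$
Both PMFs lie in $\mathcal W_s$, and no estimate is accurate for both. A successful protocol therefore requires the two laws of the data to be at total variation distance at least $1/2$.

Removing a fraction $t$ of the mass of a measure changes its normalized version by at most $t$ in total variation. Passing from $W$ to $W'$ removes mass only from $U_x$. Consequently,
$$
\tfrac12\le LN\,e^{-\beta(1-\eta)\Gamma_0}. \tag{7}
$$

For fixed $L$, we let $\beta\to\infty$ and then $\eta\to0$ to obtain the exact limits. For the general bound, we take $\eta=1/2$. The condition $\rho\le\ell/(4d)$ then holds when $L\le c\beta^{d/s}$. If $s\le2$ and $L$ is larger, the claimed exponent is bounded, and the lower bound follows from $N^*\ge1$. This completes the proof of Theorem IV.1. ∎

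The separation from EMUS occurs even on identical data. For the optimal harmonic windows with $d=1$ and $s=2$, we have $\sup S/\inf S\le Le^{\beta/(4L^2)}$. The third profile has oscillation $1/16$. By Proposition III.3, EMUS cannot be accurate for this PMF unless
$$
\ln N\ge\frac{\beta(L-4)}{16L^2}-2\ln L-1 .
$$
The estimator of Lemma II.4 succeeds with $\ln N=\beta/(2L^2)+O(\ln\beta)$. For fixed $L>12$, the gap is exponential in $\beta$.

## V. Analysis of Adaptive Umbrella Sampling

We now allow the bias functions to depend on earlier data. Our main result shows that $R$ rounds act, up to constants, like an $R$-fold refinement of the window spacing. It also shows that two rounds suffice to exploit derivatives beyond the second.

**Theorem V.1.** *Let Assumptions II.1 and II.2 hold, and let $1\le R\le L$. If $R\ge2$ or $s\le2$, then*
$$
\ln N^*(\beta,L,R)=\Theta\!\left(\frac{\beta}{(RL^{1/d})^s}\right)+O(\ln\beta).
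$$
*The lower bound holds for all $s$ and all $1\le R\le L$, including for randomized protocols.*

### A. A Lower Bound for All Protocols

One window can examine many parts of the surface at once. Moreover, the depth of a well of known shape can be inferred from samples near its rim. We therefore use nested wells whose rims are themselves unknown. We show that each window can locate about one rim, while each round advances the search in every other well by only one step.

**The random PMF.** Put
$$
Q=32R,\qquad J=\lceil(32L)^{1/d}\rceil,\qquad n=J^d,\qquad a=\frac{c\beta}{(QJ)^s}.
$$
Then $32L\le n\le CL$. Divide the torus into $n$ cubic cells with centers $x_j$. Fix a smooth function $u$ supported in $(-1/2,1/2)^d$, with $0\le u\le1$ and $u(0)=1$. For integers $k\ge0$, define
$$
w_{j,k}(x)=a\big(Q\,u(J(x-x_j))-k\big)_+^s
$$
on cell $j$, and set it to zero elsewhere. This function vanishes identically for $k\ge Q$. Its derivatives of order $s$ are bounded by $Ca(QJ)^s$, uniformly in $k$. For small enough $c$, every function
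$$
W_\theta=-\beta^{-1}\sum_jw_{j,\theta_j}
$$
therefore lies in $\mathcal W_s$.

Attach to each pair $(j,k)$ an independent coin with success probability $1/Q$. Let $\theta_j$ be the least $k$ whose coin succeeds.

For a bias function $\psi$, put $P_j(k)=\int\psi\,(e^{w_{j,k}}-1)$. The window has normalization
$$
\mathcal Z=\int\psi\,e^{-\beta W_\theta}=\int\psi+\sum_jP_j(\theta_j).
$$
Since $t^s\ge(t-1)^s+1$ for $t\ge1$, we have $w_{j,k}\ge w_{j,k+1}+a$ wherever $w_{j,k+1}>0$. It follows that, for every $\psi$,
$$
P_j(k+1)\le e^{-a}P_j(k). \tag{8}
$$

**A comparison experiment.** We let a referee answer the protocol while inspecting only some of the coins. Each cell has a counter $k_j$, initially zero, and starts *unresolved*. To *probe* an unresolved cell, the referee inspects coin $(j,k_j)$. A success resolves the cell, and a failure increases $k_j$ by one. Thus $\theta_j\ge k_j$ at all times, with equality in resolved cells.

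Once the protocol has named the windows for a round, the referee takes three steps.

1. For each window in turn, find the cell that maximizes $P_j(k_j)$, breaking ties by index. If that cell is resolved or the maximum is zero, move to the next window. Otherwise, probe the cell and repeat.
2. Probe every unresolved cell once.
3. Supply samples from the named windows, using the PMF in which the wells of all unresolved cells are deleted.

Step 1 terminates because $P_j(k)=0$ for $k\ge Q$. It produces at most one success per window, since a newly resolved cell remains the maximizer. When it leaves a window, the maximum is either zero or a term of $\mathcal Z$, so $P_j(k_j)\le\mathcal Z$ for all $j$. Later increases of the counters preserve this bound.

After Step 2, equation (8) gives
$$
P_j(\theta_j)\le e^{-a}\mathcal Z
$$
for every unresolved cell and every window of the round. The deletion in Step 3 thus changes the law of each sample by at most $ne^{-a}$ in total variation.

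Condition on the coins and on any internal randomness of the protocol. The referee's state is then determined by the windows named so far. Coupling the samples successively, we can make the real and comparison experiments agree except with probability
$$
LNn\,e^{-a}. \tag{9}
$$

**Most wells remain hidden.** In the comparison experiment, each probe succeeds with conditional probability $1/Q$. Step 1 produces at most $L$ successes in total, so it makes at most $LQ$ probes in expectation. Step 2 makes at most $nR$ probes in total. Hence
$$
\mathbf E\,\#\{\text{resolved cells}\}\le L+\frac{nR}Q\le\frac n{16},
\qquad
\mathbf E\sum_jk_j\le LQ+nR\le\frac{nQ}{16}.
$$
Call a cell *open* if it is unresolved at the end and has $k_j\le Q/2$. The expected number of other cells is at most $n/16+n/8$. By Markov's inequality, at least $n/2$ cells are open with probability at least $5/8$.

Given the referee's record, the samples, and the output, the uninspected coins remain independent with their original law. In an open cell, each value of $\min(\theta_j,Q)$ therefore has conditional probability at most
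$$
\max\{1/Q,\ (1-1/Q)^{Q/2}\}\le e^{-1/2}.
$$

Suppose that $a>2$. Two distinct vectors $(\min(\theta_j,Q))_j$ give PMFs that agree on cell boundaries and differ by at least $a/\beta$ at some center. An estimate can be accurate for at most one such vector. The probability of accuracy in the comparison experiment is thus at most
$$
\tfrac38+e^{-n/4}<\tfrac12 .
$$
By (9), success with probability $3/4$ in the real experiment requires
$$
N\ge\frac{e^a}{4Ln}.
$$
For $a\le2$, this inequality follows from $N\ge1$. Since $Ln\le\beta^C$ and $a\ge c\beta(RL^{1/d})^{-s}$, the lower bound is proved. ∎

### B. Computational Procedure

For $R=1$ and $s\le2$, the upper bound follows from Theorem IV.1. We now assume that $R\ge2$. The procedure grows the known part of the surface outward from many seeds. Flattening a window with an estimated PMF goes back to Mezei [14], and extrapolation into the next window is used by Virnau and Müller [15]. To attain the optimal rate, we must also let many seeds share one window, which requires finding their relative heights.

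Set
$$
a_0=1+\beta(RL^{1/d})^{-s},\qquad a=C_1a_0 .
$$
The constant $C_1$ is chosen last, and none of the constants in the error bounds below depends on it. All bias functions are constant on bins. We take $N$ from Lemma II.4 and work on the event, of probability at least $3/4$, that its conclusions hold in every window. Outside this event, the protocol stops if an instruction is undefined or would exceed its budget.

A *guess* on a set $E$ of grid points is a function $\tilde y$ on $E$. Its *error* is $\operatorname{osc}_E(y-\tilde y)$.

**Lemma V.2 (Extension).** *Given a guess on $E$ with error at most $a/2$, one window sees all of $E$. For any $r\ge0$, it also yields a guess with error at most $C(1+\beta r^s)$ on the grid points within maximum distance $r$ of $E$.*

*Proof.* Let $E^+$ consist of the grid points within maximum distance $s/m$ of $E$. Extend the guess to $E^+$ by its value at a nearest point of $E$. The error increases by at most a constant, which is below $a/2$ for large $C_1$. Use $\psi=e^{\tilde y}$ on the bins of $E^+$ and zero elsewhere. Every point of $E^+$ has excess at most $a$ and is seen.

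For $x\in E$, let $p_x$ be the unique polynomial of total degree below $s$ that interpolates the resulting estimates at the nodes
$$
x+\nu/m,\qquad\nu\in\mathbb Z_{\ge0}^d,\quad\nu_1+\dots+\nu_d\le s-1.
$$
We suppress the common additive constant. The Taylor polynomial $T_x$ of $y$ of degree $s-1$ satisfies $|y(z)-T_x(z)|\le C\beta|z-x|^s$. At the nodes,
$$
|p_x-T_x|\le C\beta m^{-s}+\varepsilon\le Cm^{1-s}.
$$
Rescaling the nodes to unit spacing shows that
$$
|p_x(z)-T_x(z)|\le Cm^{1-s}(1+m|z-x|)^{s-1}\le C
$$
for $|z-x|_\infty\le1/2$. Assign to $z$ the value $p_x(z)$, where $x$ is a nearest point of $E$. ∎

**Lemma V.3 (Alignment).** *Suppose that $E$ consists of a reference point $x_0$ and at most $G$ other points, called seeds. Given a guess on $E$ with error at most $D$, a sequence of at most $2G$ windows yields a guess with error at most $2D/G+3$.*

*Proof.* Put $e(x)=(y-\tilde y)(x)-(y-\tilde y)(x_0)\in[-D,D]$ and $\delta=2D/G+1$. Start with all seeds active and with $t=-D+\delta$.

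While a seed remains active, use the bias $e^{\tilde y}$ at the active seeds, $e^{\tilde y(x_0)-t}$ at $x_0$, and zero elsewhere. Up to a common constant, the energies are $e(x)$ and $t$. Select the seen point of lowest estimated energy. The true minimizer is seen, so the selected point has energy within one of the minimum.

- If $x_0$ is selected, every active seed has $e(x)\ge t-1$. Increase $t$ by $\delta$.
- If a seed $x$ is selected, then $t-\delta-1\le e(x)\le t+1$. The lower inequality comes from the previous increase of $t$, or from its initial value. Replace $\tilde y(x)$ by $\tilde y(x)+t$, and deactivate $x$.

After $G$ increases, $t>D+1$, so $x_0$ can no longer be selected. There are thus at most $2G$ steps. All final residuals, including that of $x_0$, lie in $[-\delta-1,1]$. The error is at most $\delta+2$. ∎

We now assemble the protocol. Let $B=\lfloor(L/R)^{1/d}\rfloor\ge1$, and divide the torus into $B^d$ equal cubes. A *block* consists of the grid points within maximum distance $1/m$ of one cube. Each block receives one window per round, for a total of at most $B^dR\le L$ windows. The blocks carry out the following steps in parallel.

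1. **Start from one point.** Choose a point $x_0$ of the block and apply Lemma V.2 with $E=\{x_0\}$. This gives a guess on the block with error at most
$$
D_0=C(1+\beta B^{-s})\le CR^{2s}a_0 .
$$
If $R<64s$, then $D_0\le a/2$. A second application of the lemma sees the whole block, and we stop.

2. **Align the seeds.** Otherwise, let $G=\lfloor R/(16s)\rfloor\ge4$. Since $BG^{1/d}\ge cL^{1/d}$, we can choose at most $G$ seeds such that every point of the block is within $CL^{-1/d}$ of a seed or of $x_0$. Apply Lemma V.3 successively $2s$ times. This takes at most $4sG\le R/4$ rounds and leaves an error of at most
$$
(2/G)^{2s}D_0+6\le Ca_0 .
$$

3. **Grow from all seeds at once.** Starting from the seeds and $x_0$, apply Lemma V.2 successively $\lfloor R/2\rfloor$ times. Take $r$ equal to $CL^{-1/d}/R$, rounded up to a multiple of $1/m$. Each new guess has error at most $C(1+\beta r^s)\le Ca_0$. With a large enough constant in $r$, the domain of the guess contains the block before the last application. The last window then sees the whole block.

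We choose $C_1$ so that all the errors bounded by $Ca_0$ are at most $a/2$. When Steps 2 and 3 are used, the number of rounds is at most $1+R/4+R/2\le R$. Every pair of adjacent grid points lies in a common block, so Lemma II.4 gives an accurate estimate with $N\le\beta^Ce^a$. This completes the proof of Theorem V.1. ∎

## VI. Conclusions

We have determined, up to constants in the exponent and powers of $\beta$, how the worst-case cost of recovering a periodic PMF from independent samples depends on the number of windows. Measured by asymptotic variance, EMUS with fixed windows exploits one derivative of the PMF and MBAR exploits two. Measured by sample size, a protocol with two rounds exploits any prescribed number of derivatives. Further rounds divide the exponent by a factor of order $R^s$, and no rule for adjusting the bias functions does better. In one dimension with bounded curvature, evenly spaced harmonic windows attain the exact optimal exponent among all fixed bias functions.

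These conclusions have three limits. First, the lower bounds concern the whole surface or the worst pair of bins. A single prescribed free energy difference, or a favorable PMF, can be cheaper, so there is no conflict with the numerical agreement between EMUS and MBAR in Ref. [2]. Second, the estimators see only equilibrium values of the collective variables. Methods that evaluate physical forces or use the time ordering of a trajectory have additional information. Third, the procedure in Section V B uses windows with disconnected supports, which local dynamics would not equilibrate. It proves that the lower bound is sharp for equilibrium sampling, but we have not determined how much of its gain local dynamics can realize.

## Appendix A: Proof of the Histogram Estimate

Here, we prove Lemma II.4. Let $p$ be the density of a regular window. The energy varies by at most $C$ on each bin where it is finite, and the torus has unit volume. Hence there is a constant $c_0>0$ such that every grid point of excess at most $a$ has
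$$
p(x)\ge\tau:=c_0e^{-a}.
$$

Around each grid point, take a cube of side $c\varepsilon/\beta$, and denote its volume by $\mathsf v$. For small enough $c$, the cube lies in its bin, and either $p$ vanishes there or $\ln p$ varies by at most $\varepsilon/100$. Let $\bar p(x)$ be the average of $p$ on this cube. Let $\hat p(x)$ be the number of samples in the cube divided by $N\mathsf v$.

Since $\operatorname{var}\hat p(x)\le\bar p(x)/(N\mathsf v)$, Chebyshev's inequality gives
$$
\mathbf P\left[|\hat p(x)-\bar p(x)|>\frac{\varepsilon}{100}\max\{\bar p(x),\tau\}\right]\le\frac{10^4}{N\mathsf v\varepsilon^2\tau}.
$$
For some $N\le\beta^Ce^a$, these probabilities sum to at most $1/(4L)$ over the $m^d$ grid points. Suppose that none of these events occurs.

Declare $x$ seen if $\hat p(x)\ge\tau/2$. Every point with $p(x)\ge\tau$ is then seen. Conversely, a seen point has $\bar p(x)\ge\tau/3$, and so
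$$
|\ln\hat p(x)-\ln p(x)|\le\varepsilon/10 .
$$
Because $y=\ln\psi-\ln p$ up to a constant, the estimates $\ln\psi-\ln\hat p$ have the required precision.

Finally, suppose that each adjacent pair is seen in a common window. Summing the estimated differences along a path of at most $dm$ steps determines $y(x)-y(0)$ to within $dm\varepsilon\le1/64$ at every grid point. Extending these values as constants on bins adds an error of at most $1/64$. The total error has oscillation below one, so the resulting estimate of $W$ is accurate. ∎

## References

1. G. M. Torrie and J. P. Valleau, J. Comput. Phys. **23**, 187 (1977).
2. E. Thiede, B. Van Koten, J. Weare, and A. R. Dinner, "Eigenvector method for umbrella sampling enables error analysis," J. Chem. Phys. **145**, 084115 (2016); arXiv:1603.04505.
3. A. R. Dinner, E. H. Thiede, B. Van Koten, and J. Weare, "Stratification as a general variance reduction method for Markov chain Monte Carlo," SIAM/ASA J. Uncertain. Quantif. **8**, 1139 (2020); arXiv:1705.08445.
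4. H. Lee, M. Santana-Gijzen, and J. Weare, "Sampling with collective variables: Relative error analysis for umbrella sampling under general conditions," arXiv:2610.18717 (2026).
5. M. R. Shirts and J. D. Chodera, J. Chem. Phys. **129**, 124105 (2008).
6. R. D. Gill, Y. Vardi, and J. A. Wellner, Ann. Statist. **16**, 1069 (1988).
7. X. S. Li, B. Van Koten, A. R. Dinner, and E. H. Thiede, "Understanding the sources of error in MBAR through asymptotic analysis," arXiv:2203.01227 (2022).
8. G. Micaletto, "Finite-sample bounds for estimating normalizing constants by classification," arXiv:2610.17403 (2026).
9. J. Kästner and W. Thiel, J. Chem. Phys. **124**, 234106 (2006).
10. D. Štefankovič, S. Vempala, and E. Vigoda, J. ACM **56**(3), 18 (2009).
11. H. Guo, H. Liu, X. Yang, Y. Yin, and Y. Zhang, "Optimal simulated annealing for partition function estimation," arXiv:2609.20337 (2026).
12. D. Holzmüller and F. Bach, "Convergence rates for non-log-concave sampling and log-partition estimation," arXiv:2303.03237 (2023).
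13. C. L. Canonne, D. Ron, and R. A. Servedio, SIAM J. Comput. **44**, 540 (2015).
14. M. Mezei, J. Comput. Phys. **68**, 237 (1987).
15. P. Virnau and M. Müller, J. Chem. Phys. **120**, 10925 (2004).
16. P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks* (Mathematical Association of America, 1984).
17. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).
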